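# The Tree-SNE Tree Remembers the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A t-SNE plot compresses $n$ points in $\mathbb R^D$ into $n$ points in $\mathbb R^d$. Tree-SNE stacks many such plots, computed at different scales. We ask how tall the stack must be before nothing is lost. For $n$ large compared with $D$, the answer is exactly $\lceil D/d\rceil$ layers: this many determine almost every dataset up to similarity, and fewer do not. The layers may be arbitrary critical points spanning $\mathbb R^d$. We also prove that the tree of a generic dataset satisfies no algebraic equation. As a result, any slice of the tree, however thin, identifies the squared distances of the data up to scale and shift, even when $D$ is unknown. The main tool is the Ax–Schanuel theorem.

## 1. Introduction and Results

### 1.1. The problem of lost information

The t-SNE method [MH08] draws a high-dimensional dataset in two or three dimensions, and very different datasets can have the same picture. Bergam, Snoeck and Verma [BSV25], using an invariance also studied in [LV11], show that rescaling and shifting all squared distances leaves every critical point unchanged. They use this to construct almost unclustered data with strongly clustered plots. Li and Mossel [LM26] give further settings in which t-SNE loses important features of its input.

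Some loss is forced by counting, since the data have $nD$ coordinates and the plot has only $nd$.

### 1.2. Tree-SNE

Robinson and Pierce-Hoffman [RP20] replace the single plot by a stack of *layers*. From one layer to the next they lower the perplexity and the tail parameter $\alpha$ of the kernel studied in [Kob+19]. Kendrick [Ken25] studies when these layers join into a continuous tree.

The counting obstruction disappears once there are $D/d$ layers. However, the layers are far from independent. They are computed from the same distances, and each is a small deformation of the previous one. It is conceivable that new layers soon stop adding information. We therefore ask:

> *Does the tree determine the data, and if so, how many layers are needed?*

### 1.3. Main Results

The counting bound turns out to be the only obstruction.

**Theorem (The tree remembers the data).** *Let $n$ be large compared with $D$. For almost every dataset in $\mathbb R^D$, any $\lceil D/d\rceil$ layers with rational tail parameters and distinct perplexities greater than $2$ determine the dataset up to similarity. Fewer layers do not.*

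Uniqueness here is global, among all datasets spanning $\mathbb R^D$ for which the given layers are nondegenerate. The number of layers does not depend on $n$. The tail parameters may all equal $1$, so the theorem also covers ordinary t-SNE run at several perplexities.

Our second result concerns the continuous tree. It allows competing datasets of any dimension and does not require their layers to be nondegenerate.

**Theorem (The tree is transcendental).** *For almost every dataset, a continuous family of layers satisfies no algebraic equation, once rigid motions are factored out. Any dataset with distinct pairwise distances that shares such a family has the same squared distances, up to scale and shift.*

This is a converse to the invariance in [BSV25], which is the closest earlier result that we know. Both theorems concern exact critical points with labelled points. We do not claim an efficient or numerically stable reconstruction algorithm.

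**Organisation.** Section 2 fixes notation and states the Ax–Schanuel theorem. Sections 3 and 4 state the two theorems precisely and prove them. Section 5 gives examples.

## 2. Preliminaries

Throughout, $1\le d\le D$, $D\ge2$ and $n\ge\max(4,d+2)$. Let $E$ be the set of $N=\binom n2$ unordered pairs of indices. For a configuration $x$, let $\Delta(x)\in\mathbb R^E$ be its vector of squared distances. "Spans" means "affinely spans". Two datasets are *similar* if they differ by an isometry and a scaling.

### 2.1. T-SNE

Let $U\subset\mathbb R^{nD}$ be the set of datasets in which no point is equidistant from three others. Its complement is algebraic of codimension at least two, so $U$ is connected.

Fix a perplexity $\mathcal P\in(2,n-1)$ and put $\eta=\log\mathcal P$. For $X\in U$ and $\Delta=\Delta(X)$, the directional affinities $\pi_{ij}=p_{j|i}$, $j\ne i$, are defined by

$$
\pi_{ij}=e^{f_{ij}},\qquad f_{ij}=-\beta_i\Delta_{ij}-\lambda_i,\qquad \sum_j\pi_{ij}=1,\qquad \sum_j\pi_{ij}f_{ij}=-\eta. \tag{2.1}
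$$

A bar and $\operatorname{Cov}_i$ denote mean and covariance over $j$ with weights $\pi_{ij}$, and $V_i=\operatorname{Cov}_i(\Delta,\Delta)$. As a function of $\beta_i>0$, the entropy of row $i$ has derivative $-\beta_iV_i<0$. It falls from $\log(n-1)$ to at most $\log2$. Thus (2.1) defines $\beta,\lambda,\pi$ as analytic functions on $U$, and

$$
\lambda_i=\eta-\beta_i\bar\Delta_i. \tag{2.2}
$$

Let $\Pi$ be the affine space of real arrays $(\pi_{ij})_{i\neq j}$ with unit row sums. It has dimension $n(n-2)$. The affinities are $p=\operatorname{Sym}\pi$, where

$$(\operatorname{Sym}\pi)_{ij}=(\pi_{ij}+\pi_{ji})/n.$$

Moving mass within a row moves mass between adjacent pairs, so $\operatorname{Sym}$ maps $\Pi$ onto the hyperplane $\sum_e p_e=1$. A *triangle flow* is an array equal to $1$ on $(i,j),(j,l),(l,i)$, to $-1$ on their reverses, and to $0$ elsewhere. Adding one changes neither the row sums nor $\operatorname{Sym}\pi$.

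For $y\in\mathbb R^{nd}$ and $\alpha>0$, put

$$
u_e=1+\Delta_e(y),\qquad \ell_e=\log u_e,\qquad q_e=\frac{u_e^{-\alpha}}{\sum_{e'}u_{e'}^{-\alpha}},\qquad \mathcal L=\sum_e p_e\log\frac{p_e}{q_e}.
$$

After rescaling $y$ by $\sqrt\alpha$, this uses the kernel $(1+s^2/\alpha)^{-\alpha}$ of [Kob+19, RP20]. The kernel is printed with $s^{2/\alpha}$ in [Ken25], but the gradient and Gaussian limit given there belong to the kernel above. As in [Ken25], we use no exaggeration.

### 2.2. Layers

A *layer* of $X$ at *height* $\alpha$ and perplexity $\mathcal P$ is a critical point of $\mathcal L$ that spans $\mathbb R^d$, taken up to isometry. A critical point spanning a smaller positive dimension is a layer for that smaller value of $d$.

Choose $d+1$ affinely independent points of $y$. Move the first to the origin, and move the $(i+1)$-st into the span of the first $i$ axes with positive $i$-th coordinate. This leaves

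$$r=nd-d(d+1)/2$$

free coordinates $z$, which range over an open convex cone. We call this cone a *chart*. There are finitely many charts.

Let $R(z)=\partial\ell/\partial z$. Let $S(y)$ and $T(y)$ be the images of the differentials of $\Delta$ and $\ell$ at $y$. Then $T(y)$ is obtained from $S(y)$ by dividing entrywise by $u$. Since $\nabla_z\mathcal L=\alpha R^\top(p-q)$, layers are the solutions of

$$
R(z)^\top(p-q)=0,\qquad\text{that is,}\qquad p-q\perp T(y). \tag{2.3}
$$

A layer is *nondegenerate* if $H=\nabla_z^2\mathcal L$ is invertible. This is the Hessian rank condition of [Ken25], imposed at the layer. At fixed $\alpha$, linearising (2.3) gives

$$
H\dot z+\alpha R^\top\dot p=0. \tag{2.4}
$$

**Lemma 2.1.** *Let $y$ span $\mathbb R^d$, with $n\ge d+2$.*

*(a) $R$ has rank $r$, and only infinitesimal rigid motions preserve $\Delta(y)$ to first order.*

*(b) The all-ones vector $\mathbf 1$ lies in neither $S(y)$ nor $T(y)$.*

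*(c) If $\omega\perp T(y')$ for all $y'$ in an open set, then $\omega=0$.*

*Proof.* (a) By Gram–Schmidt, $z$ is a smooth function of $\Delta(y)$.

(b) Choose $\xi\ne0$ with $\sum\xi_i=0$ and $\sum\xi_iy_i=0$. Every $w_{ij}=\langle y_i-y_j,v_i-v_j\rangle$ satisfies $\sum_{i\ne j}\xi_i\xi_jw_{ij}=0$, whereas $\sum_{i\neq j}\xi_i\xi_j=-|\xi|^2$. So $\mathbf 1\notin S(y)$. Since $\Delta(y)\in S(y)$, also $u\notin S(y)$, which means $\mathbf 1\notin T(y)$.

(c) The analytic function $\omega\cdot\ell$ is constant, and it vanishes when all points coincide. Placing the points at two locations shows that $\omega$ sums to zero over every cut. The cuts defined by $\{i\}$, $\{j\}$ and $\{i,j\}$ give $\omega_{ij}=0$. ∎

The next proof uses the variational description of directional affinities, for which see [Van+23].

**Lemma 2.2.** *The following hold for almost every $X$.*

*(a) If $w\in\mathbb R^E$ satisfies $w_{ij}=a_i\Delta_{ij}+b_i$ for all $i\ne j$, then $w=a\Delta+b\mathbf 1$.*

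*(b) Suppose a dataset $X'$ of any dimension has the same affinities $p$ as $X$ at a common perplexity. Then $\Delta(X')=a\Delta+b\mathbf 1$ with $a>0$. If both dimensions are at most $n-2$, the datasets are similar.*

*Proof.* (a) The affine functions $s\mapsto a_is+b_i$ and $s\mapsto a_js+b_j$ agree at $\Delta_{ij}$. On four points, this gives six equations in eight unknowns.

For four vertices of a regular pentagon, the sides form a spanning path and so do the diagonals. The four functions then agree at two values of $s$, so they coincide. Hence the system has rank six off a proper algebraic set. Apply this to every four points.

(b) The rows $\pi_i$ and $\pi_i'$ have equal entropy, so

$$\mathrm{KL}(\pi_i'\|\pi_i)=\beta_i\sum_j(\pi'_{ij}-\pi_{ij})\Delta_{ij}.$$

Dividing by $\beta_i$ and summing gives $n(p'-p)\cdot\Delta=0$. Hence $\pi'=\pi$. Each row of $\Delta(X')$ is therefore an increasing affine function of the same row of $\Delta$, and (a) applies.

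For the last claim, let $\xi\neq0$ be an affine dependence of $X$. Then

$$-b|\xi|^2=\sum_{i\ne j}\xi_i\xi_j\Delta_{ij}(X')=-2\Big|\sum_i\xi_ix_i'\Big|^2,$$

so $b\ge0$. Exchanging $X$ and $X'$ gives $b\le0$. ∎

### 2.3. The Ax–Schanuel theorem

**Theorem 2.3 ([Ax71, Theorem 3]).** *Let $g_1,\dots,g_s$ be holomorphic germs at a point of $\mathbb C^m$ that are linearly independent over $\mathbb Q$ modulo constants. Then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_s,e^{g_1},\dots,e^{g_s})\ge s+\operatorname{rank}\operatorname{Jac}(g_1,\dots,g_s).$$

Here the rank is the generic rank. We combine this theorem with a way of counting derivations that is standard in exponential algebra; see [Zil05, Kir10].

Let $\mathcal M$ be the field of meromorphic germs. Let $F\subset\mathcal M$ be finitely generated over $\mathbb C$ and contain holomorphic germs $g_1,\dots,g_s$ and their exponentials. The $\mathbb C$-derivations $\partial:F\to\mathcal M$ form an $\mathcal M$-vector space of dimension $\operatorname{trdeg}F$. The *defect* of $\partial$ is the vector with entries

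$$\varphi_a=\partial(e^{g_a})/e^{g_a}-\partial g_a .$$

Let $\mathcal R=\{c\in\mathbb Q^s:c\cdot g\text{ is constant}\}$. For integer $c\in\mathcal R$, both $c\cdot g$ and $\prod_a(e^{g_a})^{c_a}$ are constant, so $c\cdot\varphi=0$. Thus every defect lies in $\mathcal R^\perp\subset\mathcal M^s$, a space of dimension $s-\dim\mathcal R$.

## 3. Proof of Uniqueness from Finitely Many Layers

**Assumption 3.1.** In this section:

- **(A)** $k=\lceil D/d\rceil$ and $n\ge\max(D,2k)+2$.
- **(B)** The heights $\alpha_1,\dots,\alpha_k$ are positive rational numbers.
- **(C)** The perplexities $\mathcal P_1,\dots,\mathcal P_k\in(2,n-1)$ are distinct.

A superscript $t$ refers to the parameters $(\alpha_t,\mathcal P_t)$.

**Theorem (The tree remembers the data, refined).** *For almost every $X\in\mathbb R^{nD}$, all layers at these parameters are nondegenerate, and every choice of layers $y^1,\dots,y^k$ has the following properties.*

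*(i) If $X'\in U$ spans $\mathbb R^D$ and has $y^1,\dots,y^k$ as nondegenerate layers, then $X'$ is similar to $X$.*

*(ii) If $n>D(D+1)/2$, then any $k-1$ of these layers are nondegenerate layers of a continuum of pairwise non-similar datasets.*

The proof of (i) has three parts. First, the data, bandwidths and affinities behave like independent variables in algebraic statements. Second, we use this freedom to solve a linearised problem at a convenient artificial point. Third, Theorem 2.3 shows that a second dataset with the same layers would contradict that solution, unless its affinities were a permutation of the original ones.

### 3.1. Generic datasets

The next two lemmas hold for any $k$ with $n\ge 2k+2$, under (B) and (C).

**Lemma 3.2.** *The functions $f^t_{ij}$ and the coordinates of $X$ are linearly independent modulo constants on $U$. Moreover, under the map*

$$X\mapsto(X,(\beta^t,\pi^t)_t)\in\mathbb R^{nD}\times(\mathbb R^n\times\Pi)^k,$$

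*every proper algebraic subset has a preimage of measure zero.*

*Proof.* Suppose $\sum c^t_{ij}f^t_{ij}$ is an affine function of $X$, and fix $i$. Put $x_i=0$. Since $D\ge2$, we may choose unit vectors $w_j$, $j\ne i$, such that each has distinct distances to the others and to $0$.

For $\delta\in\mathbb R^{n-1}$ with distinct entries, set $x_j=\sqrt{1+\varepsilon\delta_j}\,w_j$. For small $\varepsilon>0$ this dataset lies in $U$, and

$$f^t_{ij}=-b_t(\delta)\delta_j-\mu_t(\delta),$$

where $b_t$ and $\mu_t$ do not depend on $\varepsilon$. As $\varepsilon\to0$, the dataset and all other rows have limits that do not depend on $\delta$. Hence $\sum_{t,j}c^t_{ij}f^t_{ij}$ takes the same value for all such $\delta$.

By (C), the numbers $b_t>0$ are distinct. By Rolle's theorem, a nontrivial linear combination of the $2k+1$ functions $1$, $e^{-b_ts}$, $se^{-b_ts}$ has at most $2k$ real zeros. It therefore cannot vanish at all $n-1$ points $\delta_j$. Differentiating (2.1), with $t$ suppressed, gives

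$$
\frac{\partial b}{\partial\delta_j}=-b\,\pi_{ij}\frac{\delta_j-\bar\delta}{\operatorname{Var}\delta},\qquad 
\frac{\partial\mu}{\partial\delta_j}=-b\,\pi_{ij}-\bar\delta\,\frac{\partial b}{\partial\delta_j}.
$$

The first formula and the bound on zeros show that the functions $b_t(\delta)$ are linearly independent. Exchanging $\delta_j$ and $\delta_l$ in our relation gives $\sum_t(c^t_{ij}-c^t_{il})b_t\equiv0$. So $c^t_{ij}=c^t_i$ does not depend on $j$.

The formulas also give

$$\frac{\partial}{\partial\delta_j}\sum_l f^t_{il}=-b_t+e^{-b_t\delta_j}L_t(\delta_j),$$

where $L_t$ is an affine function whose coefficients do not depend on $j$. These derivatives sum to zero over $j$, by invariance under shifts of $\delta$, so $L_t\ne0$. The bound on zeros now gives $c_i^t=0$. This proves linear independence.

Theorem 2.3 then gives

$$\operatorname{trdeg}\mathbb C(X,e^X,f,\pi)\ge kn(n-1)+2nD.$$

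By (2.2), $f$ lies in $\mathbb C(X,\beta,\pi)$. So this field has transcendence degree at least $nD+kn(n-1)$, which is the dimension of the target. A nonzero polynomial on the target therefore pulls back to a nonzero analytic function on the connected set $U$. ∎

Fix a chart for each layer. Let $\mathcal I$ be the set of tuples $(X,(\beta^t,\pi^t,z^t)_t)$ such that

$$R(z^t)^\top\big(\operatorname{Sym}\pi^t-q(\alpha_t,z^t)\big)=0\qquad\text{for all }t.$$

Here $X$, $\beta^t\in\mathbb R^n$ and $\pi^t\in\Pi$ are *free variables*. A point of $\mathcal I$ is *actual* if $X\in U$ and $\beta^t,\pi^t$ are given by (2.1).

By Lemma 2.1, each layer imposes $r$ independent affine conditions on $\pi^t$. Thus $\mathcal I$ is an affine bundle over the product of the charts. It is a connected analytic manifold of the same dimension as the target in Lemma 3.2. By (B), it is semialgebraic.

A *Nash function* is an analytic semialgebraic function. We use the basic dimension theory of semialgebraic sets [BCR98].

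**Lemma 3.3.** *Let $\Phi$ be a Nash function on $\mathcal I$ that is not identically zero. For almost every $X$, at every actual point over $X$, we have $\Phi\neq0$ and all layers are nondegenerate.*

*Proof.* Project $\mathcal I$ by forgetting the $z^t$. The zero set of $\Phi$ has positive codimension, so its image does too. By (2.4), a point has a degenerate layer exactly when it is a critical point of the projection. The critical values form a semialgebraic set, which is null by Sard's theorem.

Both images therefore lie in proper algebraic subsets. Apply Lemma 3.2. ∎

### 3.2. A perturbed linear system

Fix a nonzero real array $\varphi=(\varphi^t_{ij})$. At a point of $\mathcal I$, consider the following linear system in the unknowns $\dot X,\dot\beta,\dot\lambda,\dot\pi$ and a scalar $\kappa$. Here $\dot\Delta$ is the derivative of $\Delta(X)$ along $\dot X$.

$$
\dot\pi^t_{ij}=\pi^t_{ij}\big(-\beta^t_i\dot\Delta_{ij}-\dot\beta^t_i\Delta_{ij}-\dot\lambda^t_i+\kappa\varphi^t_{ij}\big), \tag{3.1}
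$$

$$
\sum_j\dot\pi^t_{ij}=0,\qquad \beta_i^t\sum_j\dot\pi^t_{ij}\Delta_{ij}=-\kappa\sum_j\pi^t_{ij}\varphi^t_{ij}, \tag{3.2}
$$

$$
\operatorname{Sym}\dot\pi^t\perp T(y^t). \tag{3.3}
$$

Equations (3.1) and (3.2) are the linearisation of (2.1) when the rule $\dot\pi/\pi=\dot f$ is replaced by $\dot\pi/\pi=\dot f+\kappa\varphi$. By (2.4), equation (3.3) says that nondegenerate layers do not move.

Every infinitesimal similarity $\dot X$ gives a solution with $\dot\pi=0$ and $\kappa=0$. We call these solutions *trivial*.

**Lemma 3.4.** *For almost every $X$, at every actual point over $X$ and for every nonzero rational $\varphi$, all solutions are trivial.*

*Proof.* There are countably many $\varphi$, and the minors of the system are Nash functions on $\mathcal I$. By Lemma 3.3, it suffices to fix $\varphi$ and find one point of $\mathcal I$ at which $X$ spans $\mathbb R^D$ and all solutions are trivial. This point need not be actual.

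*A limiting system.* Split the $D$ coordinates of $X$ into $k$ nonempty blocks of size at most $d$. Let $y^t$ be the $t$-th block, padded with zeros, so that $\sum_t\Delta(y^t)=\Delta$.

Choose a spanning $X\in U$ that satisfies Lemma 2.2 and for which all the numbers

$$C_i^t=\operatorname{Cov}_i(\Delta,\Delta(y^t))$$

are nonzero under uniform weights. This is possible because each is a nonzero polynomial in $X$: it becomes a variance when the other blocks vanish.

Next choose a positive $\pi\in\Pi$ such that $\operatorname{Sym}\pi$ is uniform, all $C_i^t$ remain nonzero, and some $\bar\varphi^t_i\ne0$. If the uniform array fails, then some row of $\varphi$ is nonconstant, and we add a small multiple of a triangle flow.

Set $\pi^t=\pi$ and $\beta_i^t=s_t\beta_i$, with $s_t,\beta_i>0$ to be chosen. For the moment, replace $T(y^t)$ in (3.3) by $S(y^t)$.

Let $\langle\cdot,\cdot\rangle_i$ be the inner product on row $i$ with weights $\pi_{ij}$. Let $P_i$ be the orthogonal projection onto the complement of $\mathbf 1$ and $\Delta_{i\cdot}$. Equations (3.1) and (3.2) give

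$$
\frac{\dot\pi^t_{ij}}{\pi_{ij}}=-s_t\beta_i(P_i\dot\Delta)_j+\kappa(P_i\varphi^t)_j-\kappa\,\frac{\bar\varphi_i^t}{s_t\beta_i}\,\frac{\Delta_{ij}-\bar\Delta_i}{V_i}.
$$

Test (3.3) against $\Delta(y^t)/s_t\in S(y^t)$ and sum over $t$. The terms containing $\dot\Delta$ cancel, since $P_i\Delta=0$. What remains is

$$
\kappa\left[\sum_{t,i}\frac{\langle P_i\varphi^t,\Delta(y^t)\rangle_i}{s_t}-\sum_{t,i}\frac{\bar\varphi^t_iC^t_i}{s_t^2\beta_iV_i}\right]=0 .
$$

The bracket is a nonzero Laurent polynomial in the $s_t$ and $\beta_i$. Choose these so that it does not vanish. Then $\kappa=0$.

Now write $\dot\Delta=\sum_t\dot\Delta^t$, where $\dot\Delta^t\in S(y^t)$ is the contribution of block $t$. Testing against $\dot\Delta^t/s_t$ and summing gives

$$\sum_i\beta_i\|P_i\dot\Delta\|_i^2=0.$$

By Lemma 2.2(a), $\dot\Delta=a\Delta+b\mathbf 1$. Lemma 2.1, applied in dimension $D$, shows that $b=0$ and that $\dot X$ is an infinitesimal similarity. So the limiting system has only trivial solutions.

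*Returning to $\mathcal I$.* Move each $y^t$ slightly so that it belongs to the chosen chart, and then replace it by $\varepsilon y^t$. As $\varepsilon\to0$, the differential of $\ell$ at $\varepsilon y^t$, divided by $\varepsilon$, tends to the differential of $\Delta$ at $y^t$.

Also, $q(\alpha_t,\varepsilon y^t)$ tends to the uniform vector. We may therefore choose $\pi^t\to\pi$ with $\operatorname{Sym}\pi^t=q(\alpha_t,\varepsilon y^t)$. This gives points of $\mathcal I$ whose systems are arbitrarily close to the limiting one. A small perturbation cannot increase the dimension of the solution space. ∎

### 3.3. Proof of Theorem

Let $\mathcal X$ be the manifold of similarity classes of spanning datasets in $U$. Its dimension is

$$m=nD-D(D+1)/2-1.$$

We represent classes using the charts of Section 2.2 in dimension $D$, with the first free coordinate fixed to $1$.

Call $X$ *good* if it spans $\mathbb R^D$, its layers are nondegenerate, and it satisfies the conclusions of Lemmas 2.2 and 3.4 in all charts. Almost every $X$ is good. Near a good $X$, any choice of layers extends to an analytic map $z=(z^1,\dots,z^k)$ from $\mathcal X$ to $\mathbb R^{kr}$. This map is an immersion, by (2.4) and Lemma 3.4 with $\kappa=0$.

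**Step 1: reduction to an analytic family.** Suppose (i) fails for a good $X$ and some $X'$. The common layers extend to analytic maps $z$ near $X$ and $z'$ near $X'$. Let $\rho$ be an analytic local left inverse of $z$, and put $g=\rho\circ z'$ on a connected neighbourhood of $X'$. Then $g$ is not the identity.

In every nearby counterexample, the first dataset lies in $g(\{z\circ g=z'\})$. Countably many such neighbourhoods cover all counterexamples. So, if the exceptional $X$ do not form a null set, one of these images has positive measure. For that $g$, the identity $z\circ g=z'$ holds everywhere by analyticity, and $g$ is somewhere a local diffeomorphism.

Work with germs at such a point, chosen so that both datasets are good. From now on $X'$ is the variable and $X=g(X')$. We show that $X$ and $X'$ are similar. This forces $g$ to be the identity, a contradiction.

**Step 2: the affinities are related by monomials.** The vectors $f=(f_{ij}^t)$ and $f'$ each have $M=kn(n-1)$ entries. Let $\mathcal R\subset\mathbb Q^{2M}$ be the space of linear relations modulo constants among $(f,f')$.

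Let $F$ be the field generated over $\mathbb C$ by $X,\beta,\pi,X',\beta',\pi',z$ and the $u_e(z^t)^{-\alpha_t}$. It contains $f$ and $f'$. The Jacobian of $f$ has rank $m$, because $z$ is an immersion and is locally a function of $\pi$. Theorem 2.3 gives

$$\operatorname{trdeg}F\ge2M-\dim\mathcal R+m. \tag{3.4}$$

Let $\partial$ be a derivation of $F$ with defect $(\varphi,\varphi')$. Applying it to (2.1) yields (3.1) and (3.2) with $\kappa=1$, for each dataset. It also satisfies (2.4) for each dataset, since (B) makes $q$ algebraic in $z$.

If $\varphi'=0$, these equations are the ordinary linearisation at $X'$. They determine $\partial\beta'$ and $\partial\pi'$ from $\partial X'$, and give

$$\partial z=(dz')\,\partial X'. \tag{3.5}$$

If $\varphi=0$ as well, then similarly $\partial X$ determines $\partial\beta$, $\partial\pi$ and $\partial z$. Since $dz'$ is injective, $\partial X$ then determines all of $\partial$. So the derivations with zero defect form a space of dimension at most $m$. By (3.4), *every vector in $\mathcal R^\perp$ is a defect*.

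Suppose $\dim\mathcal R<M$. Then $\mathcal R^\perp$ contains a vector $(\varphi,0)$ with $\varphi$ rational and nonzero. Take $\partial$ with this defect. By (3.5), $\partial z=(dz)\,\xi$, where $\xi=(dg)\,\partial X'$.

Subtract from $\partial$ the ordinary derivative of $X,\beta,\lambda,\pi,z$ along $\xi$. The difference annihilates $z$, so it solves (3.1)–(3.3) with $\kappa=1$. Evaluate at a nearby real point where $X$ is good and the solution is holomorphic, and take real parts. This contradicts Lemma 3.4.

Hence $\dim\mathcal R\ge M$. By Lemma 3.2, no nonzero relation involves $f$ alone or $f'$ alone. Therefore

$$f'=Bf+\text{constant}$$

for an invertible rational matrix $B$.

**Step 3: the monomial map is a permutation.** Let $\Sigma\subset\Pi^k$ be the set of positive arrays, a product of open simplices. Exponentiating gives a monomial map $\Psi$ with $\pi'=\Psi(\pi)$.

The row sums of $\Psi$ are Nash functions on $\Sigma$. They equal $1$ at $\pi(X)$ for an open set of $X$, so they equal $1$ identically, by Lemma 3.2. The same holds for $\Psi^{-1}$. Thus $\Psi$ is a bijection of $\Sigma$.

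Let one coordinate tend to zero while the others stay away from zero. Since $\Psi$ is bounded, $B$ has nonnegative entries. So does $B^{-1}$. It follows that $B$ has exactly one nonzero entry in each row and column, that is,

$$\Psi(\pi)_a=c_a\,\pi_{\sigma(a)}^{\nu_a}$$

for a permutation $\sigma$ of the $M$ indices and numbers $c_a,\nu_a>0$.

Taking suprema gives $c_a=1$. Two entries can approach $1$ together exactly when they lie in different rows, so $\sigma$ maps rows to rows. On an edge of a simplex we obtain $x^{\nu_a}+(1-x)^{\nu_b}=1$, and letting $x\to0$ gives $\nu_a=1$.

Thus $\pi'=\pi\circ\sigma$. By (C), rows of different layers have different entropies, so $\sigma$ preserves each layer.

**Step 4: the affinities agree.** Consider the first layer only. By (2.3),

$$\operatorname{Sym}(\pi\circ\sigma-\pi)\perp T(y) \tag{3.6}$$

at actual points over an open set of datasets. By Lemma 3.3, (3.6) holds on all of $\mathcal I$.

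Take any $y$ in the chart and any $\pi\in\Pi$ with $\operatorname{Sym}\pi=q(y)$. We may add a triangle flow $\zeta$ to $\pi$ without leaving $\mathcal I$. Hence $\operatorname{Sym}(\zeta\circ\sigma)\perp T(y)$ for all such $y$. Lemma 2.1(c) gives

$$\zeta_{\sigma(i,j)}=-\zeta_{\sigma(j,i)}.$$

Any two different edges are distinguished by a triangle containing only one of them. So $\sigma(i,j)$ and $\sigma(j,i)$ are reverses of each other, and $\sigma$ induces a permutation $\tau$ of $E$.

Now (3.6) reads $q(y)\circ\tau-q(y)\perp T(y)$. Replace $y$ by $\varepsilon y$ and test against $\Delta(y)/u(\varepsilon y)\in T(\varepsilon y)$. The term of order $\varepsilon^2$ gives

$$\big(\Delta(y)\circ\tau-\Delta(y)\big)\cdot\Delta(y)=0.$$

The vectors $\Delta(y)\circ\tau$ and $\Delta(y)$ have equal norm, so they are equal. Choosing $y$ with distinct distances shows that $\tau$ is the identity. Thus $p'=p$, and Lemma 2.2(b) completes the proof of (i).

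**Sharpness.** If $n>D(D+1)/2$, then

$$(k-1)r\le n(D-1)-1<m.$$

The choices of $k-1$ nondegenerate layers are covered by the graphs of countably many analytic maps from connected open subsets of $\mathcal X$ to $\mathbb R^{(k-1)r}$. Off a null set, each map has locally constant rank less than $m$. Its fibres there have positive dimension, which proves (ii). ∎

## 4. Proof of Transcendence

We now let the height vary continuously, and we drop Assumption 3.1. Let the perplexity be $\mathcal P(\alpha)=e^{h(\alpha)}$, where $h$ is a real polynomial. This includes constant perplexity and the schedule $\mathcal P(\alpha)=\mathcal P(1)^\alpha$ of [RP20]. Fix an open interval $I\subset(0,\infty)$ on which $2<\mathcal P<n-1$.

**Theorem (The tree is transcendental, refined).** *The following hold for almost every $X\in\mathbb R^{nD}$.*

*(i) If $z(\alpha)$ is a continuous family of layers of $X$ on an open subinterval of $I$, then no nonzero polynomial vanishes at all the points $(\alpha,z(\alpha))$.*

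*(ii) Let $X'$ be a dataset of any dimension with distinct pairwise distances. If $X$ and $X'$ share a layer at uncountably many heights in $I$, then $\Delta(X')=a\Delta(X)+b\mathbf 1$ with $a>0$. If both dimensions are at most $n-2$, the datasets are similar.*

We work with germs in $\alpha$ at a rational point $\alpha_0\in I$. Dimensions of spaces of germs are taken over $\mathbb Q$, modulo constants. We first describe how the affinities depend on $\alpha$.

**Lemma 4.1.** *Let $X$ and $X'$ each have distinct pairwise distances. There are a field $K_0\supset\mathbb C$ of germs and a finite-dimensional $\mathbb Q$-space $A$ of holomorphic germs such that:*

*(a) $K_0$ contains the entries of $p(\alpha)$ and $p'(\alpha)$;*

*(b) $A\subset K_0+\mathbb Qh$, and $e^g$ is algebraic over $K_0$ for every $g\in A$;*

*(c) $\operatorname{trdeg}K_0\le\dim A$;*

*(d) $\alpha$ is transcendental over $K_0$.*

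*Proof.* If $h$ is constant, take $K_0=\mathbb C$ and $A=0$.

Otherwise, let $i$ run over the $2n$ rows of both datasets. Apply an increasing affine map to each row of squared distances so that its two smallest entries become $0$ and $1$. Call the resulting entries $\gamma_{ij}$, and redefine $\beta_i,\lambda_i$ so that $\pi_{ij}=e^{-\beta_i\gamma_{ij}-\lambda_i}$. Put

$$
K_0=\mathbb C(\beta_i,e^{-\beta_i\gamma_{ij}}),\qquad A_0=\operatorname{span}_{\mathbb Q}(\beta_i\gamma_{ij},\ \lambda_i-\lambda_1),\qquad A=A_0+\mathbb Q\lambda_1 .
$$

We have $e^{\lambda_i}=\sum_je^{-\beta_i\gamma_{ij}}$ and $\lambda_i=h-\beta_i\bar\gamma_i$. This gives (a) and (b), and also $A_0\subset K_0$.

Suppose a derivation of $K_0$ has zero defect on the generators of $A_0$. Writing $V_i$ for the variance of row $i$ of $\gamma$, we get

$$\partial(e^{\lambda_i})/e^{\lambda_i}=-\bar\gamma_i\,\partial\beta_i,\qquad \partial\bar\gamma_i=-V_i\,\partial\beta_i.$$

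Zero defect on $\lambda_i-\lambda_1$ then reads $\beta_iV_i\,\partial\beta_i=\beta_1V_1\,\partial\beta_1$. So the derivation is determined by $\partial\beta_1$, and

$$\operatorname{trdeg}K_0\le\dim A_0+1.$$

For (c), it remains to show that $\lambda_1\notin A_0+\mathbb C$. Otherwise there is a real relation

$$\sum_i s_i\lambda_i+\sum_it_i\beta_i=c,\qquad\sum_i s_i=1.$$

Regard its terms as functions of the entropy $\eta$. The relation extends analytically to $0<\eta<\log(n-1)$. At the upper end, $\beta_i\to0$ and $\lambda_i\to\log(n-1)$, so $c=\log(n-1)$.

At the lower end, $\lambda_i\to0$, $\beta_i\to\infty$ and

$$\eta=(1+\beta_i)e^{-\beta_i}(1+o(1)).$$

Hence $\beta_i-\beta_1\to0$. The relation forces $\sum t_i=0$ and then $c=0$, a contradiction. This proves (c).

Finally, Theorem 2.3 and (b) give $\operatorname{trdeg}K_0(\alpha)\ge\dim A+1$. Together with (c), this proves (d). ∎

### 4.1. Proof of Theorem

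Apply Lemma 3.3 with one layer at each rational $\alpha_0\in I$. For almost every $X$, every layer at such a height is nondegenerate and satisfies

$$
\alpha_0\,c\cdot\ell\ne s\,(h(\alpha_0)-h(0))\qquad\text{for all }c\in\mathbb Q^E\setminus\{0\},\ s\in\mathbb Q. \tag{4.1}
$$

Indeed, $\prod u_e^{c_e}$ is a nonconstant Nash function by Lemma 2.1(c), and there are only countably many conditions. Fix such an $X$ that also has distinct distances and satisfies Lemma 2.2.

Let $z(\alpha)$ be a continuous family of layers near a rational $\alpha_0$. It is analytic there, by nondegeneracy. Take any $X'$ with distinct distances, take $K_0$ and $A$ from Lemma 4.1, and put $K=K_0(\alpha)$.

**Claim.** *The $r$ coordinates of $z(\alpha)$ are algebraically independent over $K$.*

Let

$$W=\Big\{(a,c)\in\mathbb Q^E\times\mathbb Q^E:\sum_e c_e=0\Big\},$$

which has dimension $2N-1$. Let $W_0$ be the subspace on which $(a+\alpha c)\cdot\ell\in A+\mathbb C$. Choose a basis $(a^\mu,c^\mu)$, $1\le\mu\le v$, of $W_0$. By Lemma 4.1(b),

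$$
(a^\mu+\alpha c^\mu)\cdot\ell=\theta_\mu+s_\mu h,\qquad \theta_\mu\in K_0,\ s_\mu\in\mathbb Q. \tag{4.2}
$$

We first show that the vectors $a^\mu+\alpha c^\mu$ are linearly independent over $\mathbb Q(\alpha)$, and hence over $K$. Otherwise,

$$\sum_\mu w_\mu(\alpha)(a^\mu+\alpha c^\mu)=0$$

for polynomials $w_\mu\in\mathbb Q[\alpha]$ that do not all vanish at $0$. Put

$$(a,c,\theta,s)=\sum_\mu w_\mu(0)\,(a^\mu,c^\mu,\theta_\mu,s_\mu).$$

The constant term of the relation gives $a=0$, so $c\ne0$. By (4.2), we also have $\sum_\mu w_\mu(\alpha)(\theta_\mu+s_\mu h(\alpha))=0$. Since $\alpha$ is transcendental over $K_0$, its constant coefficient $\theta+sh(0)$ vanishes. Hence

$$\alpha\,c\cdot\ell=s\,(h(\alpha)-h(0)),$$

which contradicts (4.1).

So (4.2) consists of $v$ independent linear equations for $\ell$ over $K$. Thus $v\le N$ and

$$\operatorname{trdeg}_KK(\ell)\le N-v.$$

Similarly, (2.3) and $\sum q_e=1$ are $r+1$ linear equations for $q$ over $K(z)$. They are independent by Lemma 2.1, so

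$$\operatorname{trdeg}_{K(z)}K(z,q)\le N-1-r.$$

Now consider the space $A+\{(a+\alpha c)\cdot\ell:(a,c)\in W\}$, of dimension $\dim A+2N-1-v$. We have

$$e^{(a+\alpha c)\cdot\ell}=\prod_e u_e^{a_e}q_e^{-c_e}.$$

So the elements of this space and their exponentials are algebraic over $K(\ell,z,q)$. Theorem 2.3 and Lemma 4.1(c) give

$$
\dim A+2N-v\ \le\ (\dim A+1)+(N-v)+\operatorname{trdeg}_KK(z)+(N-1-r).
$$

That is, $\operatorname{trdeg}_KK(z)\ge r$. This proves the claim, and taking $X'=X$ proves (i).

For (ii), note that in each chart the degenerate layers of $X$ form a real analytic set of pairs $(\alpha,z)$. This set has countably many connected components. On each component, $\alpha$ takes no rational value and is therefore constant. So degenerate layers occur at only countably many heights.

The nondegenerate layers are covered by countably many analytic families over open intervals. One such family $z(\alpha)$ is therefore shared with $X'$ at uncountably many heights. By analyticity,

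$$R(z(\alpha))^\top\big(p(\alpha)-p'(\alpha)\big)=0$$

throughout its interval. At a rational point $\alpha_0$ of that interval, this is a system of rational equations for $z$ with coefficients in $K$. By the claim, it holds identically in $z$. Lemma 2.1(c) gives $p(\alpha_0)=p'(\alpha_0)$, and Lemma 2.2(b) finishes the proof. ∎

## 5. Examples

### 5.1. Clustered data

The theorems apply to whichever layers exist. Here is an open set of datasets for which global minimisers exist and span $\mathbb R^d$.

Let $X_0$ consist of $s\ge d+2$ copies of each vertex of a regular $d$-simplex. Take finitely many perplexities in $(s-1,n-1)$ and any heights. The affinities are continuous at $X_0$. There they take one value within clusters and a smaller value between clusters.

A configuration of zero loss must collapse each cluster, since $\mathbb R^d$ has no $d+2$ distinct equidistant points. Zero loss is therefore attained exactly at a regular simplex of a suitable size.

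As $X\to X_0$, configurations with loss tending to zero have bounded diameter. Otherwise, along a subsequence, all distances would diverge and a rescaled cluster would converge to $s$ distinct equidistant points. Hence, for $X$ near $X_0$, minimisers exist and lie near the simplex. In particular, they span $\mathbb R^d$.

### 5.2. Counting layers

For $D=d=2$, a single ordinary t-SNE plot determines a generic dataset up to similarity, although it may distort that dataset heavily. For three-dimensional data, two planar plots at different perplexities suffice. For generic data in $50$ dimensions, a common size after preprocessing, the threshold is $25$ plots once $n>1275$.

The literature example in [Ken25] has $n=100{,}000$, $D=100$ and $d=2$. For these dimensions the threshold is exactly $50$ layers, which happens to be the number computed there. Our theorem does not apply directly to that numerical run, since it requires exact critical points and perplexities above $2$.

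## 6. Conclusion

A tree-SNE tree with $\lceil D/d\rceil$ layers generically encodes its dataset completely, up to similarity. In exact arithmetic, publishing such a tree discloses the shape of the data. Three questions remain.

1. The reconstruction map is locally analytic, but we have no bound on its condition number. How should the perplexities be spaced to make reconstruction stable?
2. Can the data be recovered from $\lceil D/d\rceil$ layers in polynomial time?
3. Does the same threshold hold with the constant exaggeration used in [RP20]? The limiting point in Lemma 3.4 relies on the balance between attraction and repulsion in the unexaggerated loss.
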